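\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Second-order lossy AEP for networked data structures]{A Second-Order Lossy Asymptotic Equipartition Property for Networked Data Structures}
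\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that a sparse coloured random graph on $n$ vertices, with prescribed colour and edge counts, lies within distortion $d$ of a given graph. The distortion is the vertex average of a bounded continuous function of the two neighbourhoods of depth $r$. We identify the exponential rate at every depth, for locally convergent sources and $d\ne d_{\min}$. At finite depth, for a typical coloured random source, we determine the logarithm of the probability up to an additive error $n^{o(1)}$. This requires a non-separable distortion, a bound on the influence of one edge, and normalized counts that converge at rate $1/n$. It holds for almost every $d>d_{\min}$, and for every such $d$ when $r=1$. On the scale $\sqrt n$, the fluctuations then converge to the minimum of a Gaussian process. The limit is normal at depth one. In a substrate--product network with a distortion of depth two, it is a negative half-normal variable.
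\end{abstract}
\maketitle

\section{Introduction}

Let a network $x$ on $n$ vertices be encoded with a codebook of independent coloured random graphs of law $Q_n$. If $B(x,d)$ is the set of graphs within distortion $d$ of $x$, the encoder needs about $1/Q_n(B(x,d))$ codewords to find a match. A lossy asymptotic equipartition property (AEP) says that $-\log Q_n(B(x,d))=nR+o(n)$. For strings and memoryless codebooks one also knows the Gaussian term of order $\sqrt n$ and a further term $\frac12\log n$; see Yang and Zhang \cite{YZ} and Dembo and Kontoyiannis \cite{DK}. For coloured random graphs, Doku-Amponsah \cite[Theorem~2.1]{DA16} stated a first-order lossy AEP. His distortion sees only the colour of a vertex and the colours of its neighbours. A geometric version appears in \cite{DA17}, and a different rate-distortion problem for block models is treated in \cite{WVCB}.

In this article the distortion may see neighbourhoods of any depth. Theorem~\ref{first} gives the first-order AEP in this generality and corrects the rate function of \cite{DA16}. Our main result is Theorem~\ref{second}. At finite depth, and under the hypotheses listed in the abstract, it replaces the error $o(n)$ by $n^{o(1)}$, with the rate evaluated at the empirical neighbourhood measure of the source. It also identifies the limit law of the fluctuations. We know of no earlier second-order lossy AEP for these codebooks, even at depth one. We do not identify a term of order $\log n$.

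Large deviation principles (LDPs) for neighbourhood measures were proved by Doku-Amponsah and M\"orters \cite{DM} at depth one and by Bordenave and Caputo \cite{BC} at all depths. Delgosha and Anantharam \cite{DeA} extended the entropy of \cite{BC} to marked graphs. For recent results on marked block models, see Chen, Ramanan and Yasodharan \cite{CRY} and their references. Theorem~\ref{first} is essentially a combination of this theory with the LDP for random permutations of Trashorras \cite{Tr}. These results have error $o(n)$, which hides the fluctuations. Our main new tool, Theorem~\ref{laplace}, is a Laplace principle with error $n^{o(1)}$ for functionals on which each edge has bounded influence. Its proof combines the configuration model of \cite{BC} with switching estimates and a comparison between graphs of different sizes. We also use entropic optimal transport \cite{DG}, exact penalization \cite{Bu}, and the Danskin-type argument that produces minima of Gaussian processes in stochastic programming \cite{Sh}.

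We apply the results to random coding and to a two-colour network of substrates and products, in the spirit of the metabolic example in \cite{DA16}. It shows that convexity of the rate function and normality of the fluctuations can both fail at depth two.

Section~2 states the main results and the application. Section~3 states the large deviation estimates and proves the lemmas on random graphs that we need. Section~4 contains the remaining proofs.

\section{Generalized AEP for Coloured Random Graphs}

\subsection{Main results}
Graphs are simple, have vertex set $[n]$, and have vertices coloured by a finite alphabet $\cX$. Let $\sigma$ be a positive probability vector on $\cX$, and let $\pi\neq0$ be a symmetric non-negative matrix with total mass $|\pi|$. Let $(\sigma_n,\pi_n)\to(\sigma,\pi)$, with $\pi_n$ vanishing wherever $\pi$ does. Write $\cG_n$ for the set of graphs with $n\sigma_n(a)$ vertices of colour $a$ and $n\pi_n(a,b)$ ordered adjacent pairs of colours $(a,b)$. We assume that it is non-empty for all large $n$. The \emph{coloured random graph} $Y_n$ has the uniform law $Q_n$ on $\cG_n$. The second-order results assume
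\begin{equation}\label{A}
\sigma_n=\sigma+O(1/n),\qquad \pi_n=\pi+O(1/n).
\end{equation}

Fix a depth $r\ge1$. The \emph{neighbourhood} $\cB_y(v)$ is the isomorphism class of the rooted coloured graph formed by the paths of length at most $r$ from $v$ in $y$. Let $\cS$ be the countable set of all possible neighbourhoods, and $|s|$ the number of vertices of $s\in\cS$. The setting of \cite{DA16} is $r=1$. For $r=\infty$, $\cB_y(v)$ is the rooted component of $v$, and $\cS$ is the space of rooted connected locally finite coloured graphs with the local topology.

We write $\cM(\cdot)$ for probability measures with the weak topology. On a countable set this is the topology of the $\ell^1$ norm $\|\cdot\|$. For a bounded continuous $\rho:\cS^2\to[0,\infty)$, put
\[
U(y)=\frac1n\sum_v\delta_{\cB_y(v)},\qquad
\rho^{(n)}(x,y)=\frac1n\sum_v\rho(\cB_x(v),\cB_y(v)),\qquad
B(x,d)=\{y:\rho^{(n)}(x,y)\le d\}.
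\]
Continuity of $\rho$ is automatic when $r<\infty$.

To define the rate function, first let $r<\infty$. Let $\cT\subset\cS$ consist of the trees whose edges only join colours $a,b$ with $\pi(a,b)>0$, and let $\cT_K=\{t\in\cT:|t|\le K\}$. Deleting the edge between the root of $t$ and a child $u$ leaves two trees, one rooted at the root and one at $u$. Cut them at height $r-1$ and call them $\alpha$ and $\alpha'$. The \emph{type} of $u$ is $\xi=(\alpha,\alpha')$, and we write $\bar\xi=(\alpha',\alpha)$. Let $\ell(t,\xi)$ be the number of children of the root of type $\xi$, and let $m_P(\xi)=\sum_tP(t)\ell(t,\xi)$.

A law $P$ on $\cT$ is \emph{consistent} if $m_P(\xi)=m_P(\bar\xi)$ for all $\xi$. Its \emph{parameters} are the law of the root colour and the matrix with entries
\[
\E_P\big[\mathbf 1\{\text{the root has colour }a\}\cdot\#\{\text{children of the root of colour }b\}\big].
\]
Let $\cA_K$ be the set of consistent laws on $\cT_K$ with parameters $(\sigma,\pi)$. On $\cA=\bigcup_K\cA_K$, define
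\begin{equation}\label{J0}
J_0(P)=\sum_tP(t)\log\Big(P(t)\prod_\xi\ell(t,\xi)!\Big)-\frac12\sum_\xi m_P(\xi)\log m_P(\xi)+c(\sigma,\pi),
\end{equation}
where
\[
c(\sigma,\pi)=|\pi|-\sum_a\sigma(a)\log\sigma(a)+\frac12\sum_{a,b}\pi(a,b)\log\frac{\sigma(a)\sigma(b)}{\pi(a,b)}.
\]
This is a coloured form of the functional of \cite{BC,DeA}. Put $J_0=\infty$ off $\cA$, and let $J$ be its lower semicontinuous envelope on $\cM(\cS)$. Let $H$ denote relative entropy. For $\mu\in\cM(\cS)$ and $\nu\in\cM(\cS^2)$ with marginals $\nu_1,\nu_2$, set
\[
I_\mu(\nu)=\begin{cases}J(\nu_2)+H(\nu\,\|\,\mu\otimes\nu_2)&\text{if }\nu_1=\mu,\\ \infty&\text{otherwise.}\end{cases}
\]
For $r=\infty$, let $I_\mu(\nu)$ be the supremum of these quantities over the projections to finite depth. Finally, put
\begin{equation}\label{R}
R(\mu,d)=\inf\{I_\mu(\nu):\la\rho,\nu\ra\le d\},\qquad d_{\min}=\inf\{d:R(\mu,d)<\infty\}.
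\end{equation}
When $r=1$, a neighbourhood is a colour $a$ together with a vector $l$ of neighbour counts. We then write
\[
\cK_{(\sigma,\pi)}(a,l)=\sigma(a)\prod_be^{-c_{ab}}\frac{c_{ab}^{\,l(b)}}{l(b)!},\qquad c_{ab}=\frac{\pi(a,b)}{\sigma(a)}.
\]

\begin{theorem}\label{first}
Let $1\le r\le\infty$, let $\rho$ be bounded and continuous, and let $x_n$ be any graphs with $U(x_n)\to\mu$.
\begin{itemize}
\item[(i)] The variables $\rho^{(n)}(x_n,Y_n)$ satisfy an LDP with speed $n$ and good rate function $I_\rho(z)=\inf\{I_\mu(\nu):\la\rho,\nu\ra=z\}$.
\item[(ii)] For every $d\ne d_{\min}$, we have $-\frac1n\log Q_n(B(x_n,d))\to R(\mu,d)$.
\item[(iii)] If $r=1$, then $I_\mu(\nu)=H(\nu\,\|\,\mu\otimes\cK_{(\sigma,\pi)})$ when $\nu_1=\mu$ and $\nu_2$ has parameters $(\sigma,\pi)$. Otherwise $I_\mu(\nu)=\infty$.
\end{itemize}
\end{theorem}

If a random source converges locally almost surely, as a coloured random graph does, the theorem applies to almost every realization. The constraint $\nu_1=\mu$ is absent from the rate function in \cite[Theorem~2.1(i)]{DA16}, and it cannot be dropped. For instance, if $\rho(s,t)=\mathbf 1\{|s|=1\}$, then $\rho^{(n)}(x_n,Y_n)$ is deterministic, while the rate function given there is finite on an interval.

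The second-order result needs three notions. The \emph{edge influence} of $\rho$ at $s$ is
\[
w(s)=\sup_{y,y'}\sum_v\big|\rho(s,\cB_y(v))-\rho(s,\cB_{y'}(v))\big|,
\]
where $y,y'$ are graphs of any size that differ in one edge. At depth one, $w$ is always bounded. At any finite depth, the Hamming distortion $\mathbf 1\{s\ne t\}$ has $w(s)\le4r|s|^r$, by Lemma~\ref{trees}(b).

We call $\rho$ \emph{separable} on a product set if it has the form $f_1(s)+f_2(t)$ there. Such a function makes no comparison between the two graphs. We call $d>d_{\min}$ \emph{regular} if, for some $0\le\beta_0<\infty$,
\begin{equation}\label{reg}
R(\mu,d+\eps)\ge R(\mu,d)-\beta_0\eps\qquad\text{for all }\eps>0.
\end{equation}
Since $R(\mu,\cdot)$ is non-negative and monotone, almost every $d>d_{\min}$ is regular. Let $k(x)$ be the number of distinct neighbourhoods in $x$.

\begin{theorem}\label{second}
Let $r<\infty$ and assume \eqref{A}. Let $\mu\in\cM(\cS)$. Suppose that $\rho$ is bounded and not separable on $\supp\mu\times\cT$, that $\la w,\mu\ra<\infty$, and that $d$ is regular.
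\begin{itemize}
\item[(i)] There is $\eta>0$ such that, for every fixed $L$,
\[
\big|\log Q_n(B(x,d))+nR(U(x),d)\big|\le k(x)\,n^{o(1)},
\]
uniformly over graphs $x$ with $\|U(x)-\mu\|\le\eta$ and $\la w,U(x)\ra\le L$.
\item[(ii)] Every minimizer in \eqref{R} has the form $\nu(s,t)=\mu(s)\nu_2(t)e^{g(s)+h(t)-\lambda\rho(s,t)}$, where $\lambda\ge0$, $\la g,\mu\ra=0$ and $e^{-g(s)}=\sum_t\nu_2(t)e^{h(t)-\lambda\rho(s,t)}$ for all $s$. The set $\cD$ of these functions $g$ is compact in the supremum norm, and as $\mu'\to\mu$,
\[
R(\mu',d)=R(\mu,d)+\min_{g\in\cD}\la g,\mu'-\mu\ra+o(\|\mu'-\mu\|).
\]
\item[(iii)] Let $X_n$ be a coloured random graph with limiting parameters $(\sigma',\pi')$, satisfying the analogue of \eqref{A}. Let $\mu$ be the depth-$r$ law of its Poisson Galton--Watson local limit, and suppose that $w(s)\le C^{|s|}$ for some $C$. Then, with probability tending to one, the bound in (i) holds for $x=X_n$ with right-hand side $n^{o(1)}$. Moreover,
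\begin{equation}\label{limit}
\frac{-\log Q_n(B(X_n,d))-nR(\mu,d)}{\sqrt n}\ \Longrightarrow\ \zeta:=\min_{g\in\cD}\la g,\G\ra,
\end{equation}
where $\G$ is the centred Gaussian limit in $\ell^1(\cS)$ of $\sqrt n\,(U(X_n)-\mu)$.
\item[(iv)] If $r=1$, every $d>d_{\min}$ is regular and $\cD$ consists of one function $g$. In (iii), $\zeta$ is then centred normal, with the possibly zero variance
\begin{equation}\label{var}
V(g)=\sum_a\sigma'(a)\Big[\Var_a(g)-\sum_{b:\,c'_{ab}>0}\frac{\Cov_a(g,l(b))^2}{c'_{ab}}\Big].
\end{equation}
Here $c'_{ab}=\pi'(a,b)/\sigma'(a)$, and the subscript $a$ refers to $\cK_{(\sigma',\pi')}$ conditioned on root colour $a$.
\end{itemize}
\end{theorem}

\subsection{Application}
\textbf{Random coding.} In the setting of Theorem~\ref{second}(iii), take $M_n=\lceil e^{nR(\mu,d)+z\sqrt n}\rceil$ independent codewords. The probability that none lies in $B(X_n,d)$ is $\E[(1-Q_n(B(X_n,d)))^{M_n}]$. By \eqref{limit}, it tends to $\mathbb P(\zeta>z)$ whenever $\mathbb P(\zeta=z)=0$.

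\textbf{A substrate--product network.} Give substrates the colour $+1$ and products the colour $-1$. For both source and codebook, assume \eqref{A} with
\[
\sigma(\pm1)=\tfrac12,\qquad\pi(1,-1)=\gamma/2,\qquad\pi(1,1)=\pi(-1,-1)=0,
\]
where the mean degree $\gamma$ is an integer. The \emph{sign} $\psi$ of a vertex is its colour if its degree is $\gamma$, and minus its colour otherwise. Write $\psi(t)$ for the sign of the root of $t$. Let $\chi(t)$ be the indicator that the root has a neighbour of the other sign. With $r=2$, put
\[
\rho(s,t)=\mathbf 1\{\psi(s)\ne\psi(t)\}+10\chi(t).
\]

\begin{proposition}\label{example}
Let $\gamma$ be large enough. Then neither $R(\mu,\cdot)$ nor $I_\rho$ is convex. For almost every $d\in(\frac14,\frac12)$, \eqref{limit} holds with $\zeta=-c_d|N|$, where $c_d>0$ and $N$ is standard normal.
\end{proposition}

Here $\lceil e^{nR(\mu,d)}\rceil$ codewords succeed with probability tending to one. A non-degenerate centred normal limit would give probability $1/2$.

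\section{LDP for Neighbourhoods of Coloured Random Graphs}

The distortion equals $\la\rho,\cL_n\ra$, where $\cL_n=\frac1n\sum_v\delta_{(\cB_{x_n}(v),\cB_{Y_n}(v))}$.

\begin{theorem}\label{joint}
For $r<\infty$, $U(Y_n)$ satisfies an LDP with good rate function $J$. For $r\le\infty$ and $U(x_n)\to\mu$, $\cL_n$ satisfies an LDP with good rate function $I_\mu$.
\end{theorem}

We derive this from a sharper statement. From now on $r<\infty$ unless we say otherwise. Call $\Phi:\cM(\cS)\to\mathbb R$ \emph{$L$-stable} if it is $L$-Lipschitz for $\|\cdot\|$ and if, for every $n$,
\[
|n\Phi(U(y))-n\Phi(U(y'))|\le L
\]
whenever $y,y'$ are graphs on $[n]$ that differ in one edge. Put $Z_n(\Phi)=\E e^{-n\Phi(U(Y_n))}$ and $Q_n^\Phi(y)=e^{-n\Phi(U(y))}Q_n(y)/Z_n(\Phi)$.

\begin{theorem}\label{laplace}
Let $r<\infty$, assume \eqref{A}, and fix $L$. Uniformly over $L$-stable $\Phi$,
\[
\big|\log Z_n(\Phi)+n\inf(J+\Phi)\big|\le n^{o(1)}.
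\]
\end{theorem}

Below, $n$ is large, and $c,C$ are positive constants that may change from line to line. They may depend on $L$ but not otherwise on $\Phi$. A cycle is \emph{short} if its length is at most $2r$. A neighbourhood that is not a tree contains a short cycle.

\begin{lemma}\label{trees}
\begin{itemize}
\item[(a)] $\tau_K:=|\cT_K|=e^{o(K)}$.
\item[(b)] If $y,y'$ differ in one edge, then at most $4rM^r$ vertices $v$ satisfy both $\cB_y(v)\ne\cB_{y'}(v)$ and $\min(|\cB_y(v)|,|\cB_{y'}(v)|)\le M$.
\item[(c)] There is $K_0\ge2$ with the following property. Every $(\sigma'',\pi'')$ close enough to $(\sigma,\pi)$, with $\sigma''$ a probability vector and $\pi''$ symmetric and vanishing wherever $\pi$ does, is the parameter of a consistent law on $\cT_{K_0}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The generating functions of unlabelled rooted coloured trees of height at most $j$ satisfy $A_0(z)=|\cX|z$ and $A_{j+1}(z)=|\cX|z\exp\sum_{i\ge1}A_j(z^i)/i$. Since $A_j(z^i)\le z^{i-1}A_j(z)$, induction shows that $A_r(z)<\infty$ for all $0<z<1$.

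(b) Consider the graph in which the neighbourhood of $v$ has at most $M$ vertices. There $v$ is joined to an end of the altered edge by a path of length less than $r$ whose vertices all have degree less than $M$. There are two graphs, two ends, and at most $rM^r$ such paths in each case.

(c) Consider the $\Delta$-regular tree coloured alternately $a$ and $b$, with the root in either class with probability $\frac12$. Its depth-$r$ law is consistent. Give this law weight $\pi''(a,b)/\Delta$ for each ordered pair $(a,b)$. The result has matrix parameter $\pi''$, and gives colour $a$ the mass $\sum_b\pi''(a,b)/\Delta$. For a large fixed $\Delta$ this is less than $\sigma''(a)$. Isolated vertices supply the remaining mass.
\end{proof}

\begin{lemma}\label{switch}
Let $\Phi$ be $L$-stable and let $y$ have law $Q_n^\Phi$.
\begin{itemize}
\item[(a)] Any given set of $j$ pairs consists of edges with probability at most $(C/n)^j$. The expected number of short cycles is bounded. For every $A$, $Q_n^\Phi(|\cB_y(v)|>K)\le C_Ae^{-AK}$ for all $K$ and $v$.
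\item[(b)] With probability tending to one, uniformly in $\Phi$, we have $k(y)\le n^{o(1)}$.
\item[(c)] For each $t\in\cT$, the expectation of $U(y)(t)$ is bounded away from zero as $n\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the colouring. A \emph{move} transfers one edge to a vacant pair with the same colours. It preserves $\cG_n$ and changes the probability of a graph by a factor of at most $e^{2L}$.

(a) Suppose that $y$ contains a set $F$ of pairs, and fix $f\in F$. There are at least $cn^2$ moves of $f$. Each result contains $F\setminus\{f\}$ and arises from at most $Cn$ such moves. The first claim follows by induction, and it implies the second.

If $|\cB_y(v)|>K$, then $y$ contains a tree rooted at $v$ with $K$ edges and height at most $r$. The expected number of these is at most $C^Ka_K/K!$, where $a_K$ counts such trees on $\{0,\dots,K\}$ rooted at $0$. Now $\sum_Ka_Kz^K/K!=F_r(z)$, where $F_0=1$ and $F_{j+1}=\exp(zF_j)$. This function is entire, which gives the third claim.

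(b) Let $K=\lceil\log n\rceil$. By (a), with probability tending to one, all neighbourhoods have at most $K$ vertices and there are at most $K$ short cycles. Each cycle then lies in at most $K$ neighbourhoods, so $k(y)\le\tau_K+K^2$.

(c) Constants may now depend on $t$. Fix a set $W$ of $|t|$ vertices with the colours of $t$, and let $p_j$ be the probability that exactly $j$ edges meet $W$. One such edge can be moved away from $W$ in at least $cn^2$ ways, and each result arises in at most $Cn^2$ ways. Hence $p_j\le Cp_{j-1}$. By (a), $\sum_jjp_j\le C$, so $p_0\ge c$.

Now build a fixed copy of $t$ on $W$, one edge at a time, by moving edges that avoid $W$. Each step has at least $cn$ choices and at most $n^2$ inverses. So this copy is a component with probability at least $cn^{1-|t|}$. Summing over at least $cn^{|t|}$ sets $W$ proves (c).
\end{proof}

\begin{lemma}\label{equiv}
The sequence $U(Y_n)$ is exponentially tight. Any two permitted choices of $(\sigma_n,\pi_n)$ with the same limit give exponentially equivalent sequences.
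\end{lemma}

\begin{proof}
Apply Lemma~\ref{switch}(a) with $\Phi=0$. For small $\delta$, the probability that some set of at most $\delta n$ vertices meets at least $\eps n$ edges is at most $2^n(eC\delta/\eps)^{\eps n}$. Iterating $r$ times gives the following. For all $\eps,A>0$ there is $\delta>0$ such that, outside an event of probability $e^{-An}$, every set of at most $\delta n$ vertices meets at most $\eps n$ edges and has at most $\eps n$ vertices within distance $r$.

At most $Cn/\Delta$ vertices have degree above $\Delta$. Hence for each $j$ there is a finite $F_j\subset\cS$ with $Q_n(U(y)(F_j^c)>1/j)\le e^{-jn}$. Enlarging $F_j$ makes this true for all $n$. The sets $\bigcap_{j\ge A}\{P:P(F_j^c)\le1/j\}$ are compact, which proves exponential tightness.

For two parameter sequences, couple the colourings so that they differ at $o(n)$ vertices. Give all pairs independent uniform weights. In each graph and each colour class of pairs, take the required number of lightest pairs as edges. Outside an event of superexponentially small probability, at most $\eps n$ edges of either graph meet a recoloured vertex. On the other pairs of a class, the two edge sets are nested, and their sizes differ by at most $\eps n+o(n)$. So the graphs differ at $O(\eps n)$ vertices and edges. As $\eps$ is arbitrary, the first paragraph gives exponential equivalence.
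\end{proof}

The next lemma is of a familiar kind; compare Barbour and R\"ollin \cite{BR}. We prove the version needed here. The comparison with independent allocations goes back to \cite{BGL,DM}.

\begin{lemma}\label{clt}
For $X_n$ and $\mu$ as in Theorem~\ref{second}(iii), $\sqrt n\,(U(X_n)-\mu)$ converges in law in $\ell^1(\cS)$ to a centred Gaussian element $\G$. If $f$ is bounded and depends only on the depth-one neighbourhood, then $\Var\la f,\G\ra=V(f)$, with $V$ as in \eqref{var}.
\end{lemma}

\begin{proof}
Fix the colouring. Let $X^*$ be the multigraph with the prescribed edges $e_1,\dots,e_m$, listed class by class, whose ends are independent uniform vertices of the required colours. Lemma~\ref{switch}(a) holds for $X^*$ at every fixed depth, since its first claim is immediate. Going through the list and redrawing each loop or repetition among the unused pairs gives $X_n$. The expected number of redrawn edges is $O(1)$, so $n\|U(X_n)-U(X^*)\|=O_{\mathbb P}(\log n)$. We may therefore work with $X^*$. Let $N_t=nU(X^*)(t)$ for trees $t$.

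\emph{Centring.} Explore the neighbourhood of a uniform vertex, stopping if more than $\log n$ vertices are found. This happens with probability $O(1/n)$. Each offspring number is binomial, with success probability $O(1/n)$ and mean $c'_{ab}+O(\log n/n)$. A collision has probability $O(\log^2n/n)$. Poisson approximation shows that the law of the neighbourhood is within $n^{-1+o(1)}$ of $\mu$ in total variation. Thus the bias and the neighbourhoods that are not trees are both negligible.

\emph{Tightness.} Let $W_i$ be the number of vertices within distance $2r$ of $e_i$. All its exponential moments are bounded uniformly in $n$ and $i$. Deleting $e_i$ changes $N_t$ by at most $W_i\mathbf 1\{W_i\ge|t|\}$. The Efron--Stein inequality gives $\Var N_t\le Cne^{-|t|}$. By Lemma~\ref{trees}(a), $\sum_t\sup_n(\Var N_t/n)^{1/2}<\infty$, which gives tightness in $\ell^1$.

\emph{Normality.} Let $F=\sum_tf(t)N_t$ with $f$ finitely supported, and let $\Delta_i=F(X^*)-F(X^*-e_i)$. By the argument of Lemma~\ref{trees}(b), $|\Delta_i|\le C$. Let $\cF_i$ be generated by $e_1,\dots,e_i$. The Doob martingale of $F$ has the bounded increments $\E[\Delta_i|\cF_i]-\E[\Delta_i|\cF_{i-1}]$. Denote their conditional variances by $V_i$.

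Deleting $e_j$, where $j<i$, affects $\Delta_i$ only if an end of $e_i$ falls within distance $2r$ of $e_j$ in $X^*-e_i$. It therefore changes $V_i$ by at most $C\,\E[W_j|\cF_{i-1}]/n$. By Efron--Stein again, $\Var V_i=O(1/n)$.

Also $\E V_i=\E\Delta_i\Delta_i'-\E\Delta_i\Delta_i''$. Here $\Delta_i'$ is computed after resampling the edges of index greater than $i$, and $\Delta_i''$ after resampling those of index at least $i$. Both products are bounded local functions of the union of two multigraphs, with each edge marked by the copies that contain it. Suppose that $i/n$ tends to a point inside the range of one colour class. Then the numbers of edges of each class and mark, divided by $n$, converge. The exploration above shows that both expectations converge. Hence $n^{-1}\sum_iV_i$ converges in probability to the constant $\lim\Var F/n$. The martingale central limit theorem \cite[Corollary~3.1]{HH} now applies.

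\emph{Variance.} At depth one, the counts $l(b)$ at vertices of colour $a$ come from throwing $n\pi'_n(a,b)$ balls into $n\sigma'_n(a)$ boxes, independently for different $(a,b)$. For two vertices of colour $a$ and fixed $l,l'$, the multinomial formula shows that the joint probability, divided by the product of its marginals, is
\[
1-\sum_{b:\,c'_{ab}>0}\frac{(l(b)-c'_{ab})(l'(b)-c'_{ab})}{n\sigma'(a)c'_{ab}}+O(n^{-2}).
\]
This gives $\Var F/n\to V(f)$. Bounded $f$ follow by truncation.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{laplace}}
Let $K_0\le K\le\log n+2$. The letter $\Gamma$ denotes a quantity $(K\tau_K)^C$, where $C$ may change from line to line. Thus $\Gamma=e^{o(K)}$ and $\Gamma\le n^{o(1)}$. Put $v_K=\min_{\cA_K}(J_0+\Phi)$. Since $\Phi$ is continuous, $v_K\downarrow v_\infty:=\inf(J+\Phi)$.

\emph{Step 1: configurations.} We use the construction of \cite{BC}. Fix non-negative integers $(n_t)_{t\in\cT_K}$ with sum $n$, and label the vertices by trees $t_v$ with these frequencies. Give $v$ the root colour of $t_v$. For each child of that root, give $v$ a half-edge of the child's type. By a fixed rule, discard as few half-edges as possible so that the remaining numbers satisfy $N_\xi=N_{\bar\xi}$, with $N_\xi$ even if $\xi=\bar\xi$. Then match the half-edges of type $\xi$ with those of type $\bar\xi$.

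A \emph{configuration} is a labelling together with such a matching. It defines a multigraph with degrees below $K$. The number of configurations is
\[
M=\frac{n!}{\prod_tn_t!}\prod_{\{\xi,\bar\xi\}:\,\xi\ne\bar\xi}N_\xi!\prod_{\xi=\bar\xi}(N_\xi-1)!!.
\]
Put $\Lambda=\prod_t\prod_\xi(\ell(t,\xi)!)^{n_t}$. Suppose that $\sum_t|n_t-nP(t)|\le\Gamma$ for some $P\in\cA_K$. There are at most $K\tau_K$ types, and by consistency at most $\Gamma$ half-edges are discarded. By Stirling's formula, the logarithm of the number of matchings is
\[
\tfrac12\sum_\xi N_\xi(\log N_\xi-1)+O(\Gamma\log n)
=\tfrac{n|\pi|}2(\log n-1)+\tfrac n2\sum_\xi m_P(\xi)\log m_P(\xi)+O(\Gamma\log n).
\]
Stirling's formula and \eqref{A} also give $\log|\cG_n|=\frac{n|\pi|}2(\log n-1)+nc(\sigma,\pi)+O(\log n)$. Therefore
\begin{equation}\label{count}
\log\frac{M}{\Lambda|\cG_n|}=-nJ_0(P)+O(\Gamma\log n).
\end{equation}

Suppose that no half-edge is discarded within distance $r$ of $v$. We claim that the tree of non-backtracking walks of length at most $r$ from $v$ is $t_v$, and that each half-edge at $v$ has the type of the corresponding child in that tree. This is the observation behind \cite[Lemma~4.9]{BC}.

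To prove it, take a half-edge of type $(\alpha,\alpha')$ at a vertex $u$ with no discarded half-edge within distance $j\le r-1$. We show by induction that the non-backtracking walks from $u$ of length at most $j$ that do not start along this half-edge form $\alpha$ cut at height $j$. The case $j=0$ concerns only the colour. For the induction step, each other half-edge at $u$, say of type $(\omega,\omega')$, is matched to one of type $(\omega',\omega)$. So it leads to $\omega'$ cut at height $j-1$. These are exactly the branches of $\alpha$ cut at height $j$. Applying the case $j=r-1$ to the partners of the half-edges at $v$ proves the claim.

\emph{Step 2: lower bound.} We show that, for every $P\in\cA_K$,
\begin{equation}\label{lower}
Q_n\big(\|U(y)-P\|\le\Gamma/n\big)\ge\exp\big(-nJ_0(P)-\Gamma\log n\big).
\end{equation}
Start with $n_t=(\lfloor nP(t)\rfloor-C)_+$ for a large integer $C$. Add one-vertex trees until the colour counts equal $n\sigma_n$. Then \eqref{count} applies.

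In a uniform matching, count cycles of length $j\le2r$, including loops and double edges. Fix the types $\xi_1,\dots,\xi_j$ of the outgoing half-edges along the cycle. There are at most $\prod_iKN_{\xi_i}$ choices of outgoing and incoming half-edges. Each choice is matched into a cycle with probability at most $\prod_i(2j/N_{\xi_i})$, because $\max(1,N-2j+1)\ge N/(2j)$. The expected number of short cycles is therefore at most $\Gamma$. So at least half of the configurations have at most $\Gamma$ short cycles.

In each of these, delete an edge from every short cycle. Then add or delete at most $\Gamma$ edges to obtain a graph $y\in\cG_n$. Call a vertex \emph{exceptional} if, in the multigraph, it is within distance $r$ of a discarded half-edge or of an end of an added or deleted edge. There are at most $\Gamma$ exceptional vertices. The neighbourhood of any other vertex $v$ is unchanged and is a tree, so it equals $t_v$ by Step~1. Hence $\|U(y)-P\|\le\Gamma/n$.

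To recover the configuration from $y$, first specify the altered edges, the exceptional vertices and their labels. There are at most $n^\Gamma$ possibilities. Then assign the half-edges at each vertex to its incident edges. By Step~1, this can be done in at most $\prod_\xi\ell(t_v,\xi)!$ ways at an ordinary vertex, and in at most $K!$ ways at an exceptional one. So each $y$ arises at most $\Lambda n^\Gamma$ times, and \eqref{lower} follows from \eqref{count}. Since $\Phi$ is Lipschitz,
\begin{equation}\label{Zlow}
-\log Z_n(\Phi)\le nv_K+\Gamma\log n.
\end{equation}

\emph{Step 3: upper bound.} Now let $K=\lceil\log n\rceil$. By Lemma~\ref{switch}(a), at least half of $Z_n(\Phi)$ comes from graphs $y$ with at most $C$ short cycles and with all neighbourhoods of size at most $K$. Deleting at most $C$ edges from such a graph gives a graph $y'$ with all neighbourhoods in $\cT_K$. Each $y'$ arises from at most $n^C$ graphs $y$.

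The law $U(y')$ is consistent, because reversing an edge reverses its type. Its parameters are within $C/n$ of $(\sigma,\pi)$. Mixing it with weight $O(1/n)$ of a law from Lemma~\ref{trees}(c) gives $P\in\cA_K$ with $\|P-U(y')\|\le C/n$. By stability, $n\Phi(U(y))\ge n\Phi(P)-C$.

There are at most $(n+1)^{\tau_K}$ values of $U(y')$. Fix one and take $n_t=nU(y')(t)$, so that nothing is discarded. Each graph with this value, labelled by its own neighbourhoods, arises from $\Lambda$ configurations. So there are at most $M/\Lambda$ such graphs, and \eqref{count} gives
\begin{equation}\label{Zup}
-\log Z_n(\Phi)\ge nv_K-\Gamma\log n,\qquad K=\lceil\log n\rceil.
\end{equation}

\emph{Step 4: removing the truncation.} For large $K$, take $n=\lfloor e^K\rfloor$. Compare \eqref{Zup} at level $K$ with \eqref{Zlow} at level $K+1$. This gives
\[
0\le v_K-v_{K+1}\le e^{-K+o(K)},
\]
uniformly in $\Phi$. Summing, we get $v_K-v_\infty\le e^{-K+o(K)}$. For arbitrary large $n$ and $K=\lceil\log n\rceil$, it follows that $n(v_K-v_\infty)\le n^{o(1)}$. Together with \eqref{Zlow} and \eqref{Zup}, this proves the theorem.\qed

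\subsection{Proof of Theorem~\ref{joint}}
Let $r<\infty$. For the LDP of $U(Y_n)$ we may assume \eqref{A}, by Lemma~\ref{equiv} and \cite[Theorem~4.2.13]{DZ}. Inequality \eqref{lower} gives the lower bound for open sets, and shows that $J\ge0$.

Choose $u_t>0$ with $\sum_{t\in\cS}4r|t|^ru_t\le1$, and put
\begin{equation}\label{metric}
\varrho(P,P')=\sum_tu_t|P(t)-P'(t)|.
\end{equation}
This metric induces the weak topology, and $\varrho(\cdot,P)$ is $1$-stable by Lemma~\ref{trees}(b). Markov's inequality and Theorem~\ref{laplace} give, for every $A>0$,
\[
\lim_{\delta\downarrow0}\limsup_n\frac1n\log Q_n(\varrho(U(y),P)\le\delta)\le-\inf\big(J+A\varrho(\cdot,P)\big).
\]
By lower semicontinuity, the right-hand side tends to $-J(P)$ as $A\to\infty$. This proves the weak LDP. Exponential tightness gives the full LDP and shows that $J$ is good.

For $\cL_n$, let $\kappa$ collapse the complement of a finite subset of $\cS$ to one point, acting on each coordinate. The law $Q_n$ is invariant under relabelling. Counting permutations shows that every table $\nu$ with entries in $\frac1n\mathbb Z_+$ and first marginal $\kappa U(x_n)$ satisfies
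\[
\mathbb P(\kappa\cL_n=\nu)=\mathbb P(\kappa U(Y_n)=\nu_2)\exp\big(-nH(\nu\,\|\,\nu_1\otimes\nu_2)+O(\log n)\big).
\]
There are polynomially many tables, and the entropy term is continuous. Also, any table can be approximated by tables of this kind with prescribed margins close to its own. So $\kappa\cL_n$ satisfies an LDP whose rate is
\[
\inf\{J(P):\kappa P=\nu_2\}+H(\nu\,\|\,\nu_1\otimes\nu_2)
\]
if $\nu_1=\kappa\mu$, and infinite otherwise. Evaluate this rate at the image of a fixed $\nu\in\cM(\cS^2)$. As the finite set increases to $\cS$, it increases to $I_\mu(\nu)$. The maps $\kappa$ generate the topology, so $\cL_n$ satisfies the weak LDP \cite[Theorem~4.1.11]{DZ}. It is exponentially tight because both its marginals are.

For $r=\infty$, $\cM(\cS^2)$ is the projective limit of the spaces of finite depth, and the Dawson--G\"artner theorem \cite[Theorem~4.6.1]{DZ} applies.\qed

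\subsection{Proof of Theorem~\ref{first}}
Part (i) follows from Theorem~\ref{joint} by contraction.

(ii) Let $\phi(\eps)=-\eps\log\eps-(1-\eps)\log(1-\eps)$. The first sum in \eqref{J0} is convex in $P$. For the second, use $(u+v)\log(u+v)\ge u\log u+v\log v$. We obtain
\begin{equation}\label{mix}
J((1-\eps)P+\eps P')\le(1-\eps)J(P)+\eps J(P')+\tfrac{|\pi|}2\phi(\eps),
\end{equation}
first for $J_0$ on $\cA$, and then for its envelope. Mutual information is convex when the first marginal is fixed. So $I_\mu$ satisfies the same inequality at every finite depth, and hence also for $r=\infty$.

By (i), all limit points of $-\frac1n\log Q_n(B(x_n,d))$ lie between $R(\mu,d)$ and $R(\mu,d-)$. Both are infinite if $d<d_{\min}$. If $d>d_{\min}$, mix a minimizer at level $d$ with a small weight of a measure of finite rate and distortion below $d$. This shows that $R(\mu,d-)=R(\mu,d)$.

(iii) Write $\cK=\cK_{(\sigma,\pi)}$. At depth one $m_P=\pi$ on $\cA$, so \eqref{J0} reads $J_0(P)=H(P\|\cK)$. Poisson laws have all exponential moments, so the degree is uniformly integrable on each level set of $H(\cdot\|\cK)$. Hence $J(P)\ge H(P\|\cK)$, and $J(P)=\infty$ unless $P$ has parameters $(\sigma,\pi)$.

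Conversely, let $P$ have these parameters and finite relative entropy. The parameters and the relative entropy of $P(\cdot\,|\cT_K)$ converge to those of $P$. Laws on a fixed finite set of stars realize all nearby parameters with the same zeros, symmetric or not. Mixing in a vanishing weight of such a law therefore gives an element of $\cA$. Convexity yields $J(P)\le H(P\|\cK)$. The chain rule for relative entropy completes the proof.\qed

\subsection{Proof of Theorem~\ref{second}}
By scaling, assume $0\le\rho\le1$.

\emph{Step 1: entropic transport.} For $\mu',P\in\cM(\cS)$ and $\lambda\ge0$, put
\[
S_\lambda(\mu',P)=\min_\nu\big\{H(\nu\,\|\,\mu'\otimes P)+\lambda\la\rho,\nu\ra\big\},
\]
where $\nu$ ranges over the couplings of $\mu'$ and $P$. We use the following result for bounded costs \cite[Sections~1--2]{DG}. The minimizer is unique and has density $e^{g(s)+h(t)-\lambda\rho(s,t)}$ with respect to $\mu'\otimes P$. Here $g,h$ are the bounded solutions of
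\begin{equation}\label{schr}
\sum_s\mu'(s)e^{g(s)+h(t)-\lambda\rho(s,t)}=1,\qquad\sum_tP(t)e^{g(s)+h(t)-\lambda\rho(s,t)}=1,
\end{equation}
and they are unique up to $(g+c,h-c)$. We use \eqref{schr} to extend $g,h$ from the supports to all of $\cS$, and normalize by $\la g,\mu\ra=0$. We need four consequences.

First, $g$ and $h$ have oscillation at most $\lambda$, and the density is at most $e^{2\lambda}$.

Second, $S_\lambda(\mu',P)=\la g,\mu'\ra+\la h,P\ra$. For any $\mu''$, the measure $e^{g+h-\lambda\rho}\mu''\otimes P$ has mass one. Relative entropy with respect to it is non-negative, so
\begin{equation}\label{subgrad}
S_\lambda(\mu'',P)\ge S_\lambda(\mu',P)+\la g,\mu''-\mu'\ra.
\end{equation}
The same holds in the other variable. Thus $S_\lambda$ is $\lambda$-Lipschitz in each measure. It is also concave and $1$-Lipschitz in $\lambda$.

Third, $g$ depends continuously on $(\lambda,\mu',P)$ in the supremum norm. Indeed, along a convergent sequence of data, every pointwise subsequential limit of $(g,h)$ solves \eqref{schr}, by dominated convergence. Uniqueness gives pointwise convergence. Then $e^hP$ converges in $\ell^1$, and the second equation in \eqref{schr} makes the convergence of $g$ uniform.

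Fourth, $S_\lambda$ is strictly concave in $\lambda$ unless $\rho$ is separable on $\supp\mu'\times\supp P$. If it were affine on an interval, the minimizer at an interior point would also be the minimizer at another value of $\lambda$. Comparing the two formulas for its density would show that $\rho$ is separable.

The set of couplings is compact and convex, so the minimax theorem gives
\begin{align*}
T_{\mu'}(P)&:=\inf_{\la\rho,\nu\ra\le d}H(\nu\|\mu'\otimes P)=\sup_{\lambda\ge0}\big(S_\lambda(\mu',P)-\lambda d\big),\\
\Phi^\beta_{\mu'}(P)&:=\min_\nu\big\{H(\nu\|\mu'\otimes P)+\beta(\la\rho,\nu\ra-d)_+\big\}=\max_{0\le\lambda\le\beta}\big(S_\lambda(\mu',P)-\lambda d\big).
\end{align*}
Note that $R(\mu',d)=\inf(J+T_{\mu'})$ and $\Phi^\beta_{\mu'}\le T_{\mu'}$.

The function $\Phi^\beta_{\mu'}$ is stable, with constant $\beta+\beta e^{2\beta}\la w,\mu'\ra$. To see this, note that $S_\lambda(\mu',U(y))$ equals the same minimum over couplings of $\mu'$ with the uniform law on the vertices, with cost $\rho(s,\cB_y(v))$. The optimal coupling gives $(s,v)$ mass at most $e^{2\lambda}\mu'(s)/n$. Using it for a graph that differs from $y$ in one edge changes its cost by at most $\lambda e^{2\lambda}\la w,\mu'\ra/n$.

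\emph{Step 2: replacing the constraint by a penalty.} Take $\beta_0$ from \eqref{reg}, put $\beta=\beta_0+1$, and write $\Phi_{\mu'}=\Phi^\beta_{\mu'}$. By \eqref{reg}, every $\nu$ satisfies $I_\mu(\nu)+\beta_0(\la\rho,\nu\ra-d)_+\ge R(\mu,d)$. Hence
\[
\min(J+\Phi^{\beta_0}_\mu)=\min(J+\Phi_\mu)=R(\mu,d).
\]
Let $\cO$ be the compact set of minimizers of $J+\Phi_\mu$. For $P\in\cO$, the display forces $\Phi_\mu^{\beta_0}(P)=\Phi_\mu(P)$. So the concave function $S_\lambda(\mu,P)-\lambda d$ attains its maximum over $[0,\infty)$ at some $\lambda_P\le\beta_0$. In particular, $\cO$ is also the set of minimizers of $J+T_\mu$.

Every $P\in\cO$ charges every tree in $\cT$. Indeed, with $\varrho$ as in \eqref{metric}, the function $\Psi=\Phi_\mu+\varrho(\cdot,P)$ is stable, and $P$ is the only minimizer of $J+\Psi$. By Theorem~\ref{joint} and Varadhan's lemma, $U(y)\to P$ in probability under $Q_n^\Psi$. Lemma~\ref{switch}(c) now gives $P(t)>0$.

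By non-separability and strict concavity, $\lambda_P$ is unique. Let $g_P$ be the potential $g$ for $(\lambda_P,\mu,P)$. A minimizer of \eqref{R} with second marginal $P$ satisfies
\[
H(\nu\|\mu\otimes P)+\lambda_P\la\rho,\nu\ra\le T_\mu(P)+\lambda_Pd=S_{\lambda_P}(\mu,P),
\]
so it is the coupling of Step~1. This proves the representation in (ii). That representation is unique by non-separability, so $\cD=\{g_P:P\in\cO\}$.

For general $(\mu',P')$, choose a maximizer $\lambda(\mu',P')\in[0,\beta]$ for $\Phi_{\mu'}(P')$, and let $g(\mu',P')$ be its potential. Uniqueness of $\lambda_P$ and Step~1 give
\begin{equation}\label{cont}
\lambda(\mu',P')\to\lambda_P,\qquad\|g(\mu',P')-g_P\|_\infty\to0\qquad\text{as }(\mu',P')\to(\mu,P),\ P\in\cO.
\end{equation}
In particular, $\cD$ is compact. A maximizer below $\beta$ is a global maximizer. So, by compactness of $\cO$, there is $\delta>0$ such that
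\begin{equation}\label{exact}
T_{\mu'}(P')=\Phi_{\mu'}(P')\qquad\text{if }\|\mu'-\mu\|<\delta\text{ and }\operatorname{dist}(P',\cO)<\delta.
\end{equation}

We have $|\Phi_{\mu'}-\Phi_\mu|\le\beta\|\mu'-\mu\|$, and $J$ is good. Hence the minimizers of $J+\Phi_{\mu'}$ approach $\cO$ as $\mu'\to\mu$. Also, the event $\operatorname{dist}(U(y),\cO)\ge\delta$ is exponentially unlikely under $Q_n^{\Phi_\mu}$. Replacing $\mu$ by $\mu'$ multiplies its probability by at most $e^{2\beta n\|\mu'-\mu\|}$. We can therefore choose $0<\eta<\delta$ such that, uniformly for $\|\mu'-\mu\|\le\eta$,
\begin{equation}\label{near}
R(\mu',d)=\min(J+\Phi_{\mu'}),\qquad Q_n^{\Phi_{\mu'}}\big(\operatorname{dist}(U(y),\cO)<\delta\big)\to1.
\end{equation}

\emph{Step 3: proof of (i).} Put $\mu'=U(x)$. Let $p(y)$ be the probability that a uniform relabelling of $y$ lies in $B(x,d)$, so that $Q_n(B(x,d))=\E p(Y_n)$. We claim that
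\begin{equation}\label{perm}
e^{-Ck(x)k(y)\log n}\,e^{-nT_{\mu'}(U(y))}\le p(y)\le(n+1)^{k(x)}e^{-nT_{\mu'}(U(y))}.
\end{equation}

For the upper bound, let $s_1,\dots,s_n$ be independent with law $\mu'$. Their empirical measure equals $\mu'$ with probability at least $(n+1)^{-k(x)}$. Given this event, they are a uniform rearrangement of the neighbourhoods of $x$. Take the potentials for $(\lambda,\mu',U(y))$. By \eqref{schr}, the variable
\[
\prod_v\exp\big(g(s_v)+h(\cB_y(v))-\lambda\rho(s_v,\cB_y(v))\big)
\]
has mean one. It is at least $\exp(nS_\lambda(\mu',U(y))-n\lambda d)$ when the empirical measure is $\mu'$ and the distortion is at most $d$. Apply Markov's inequality and optimize over $\lambda$.

For the lower bound, we may assume that $T_{\mu'}(U(y))$ is finite, and let $\nu$ attain it. Consider the tables with the same margins as $n\nu$ and with entries between $\lfloor n\nu(s,t)\rfloor$ and $\lceil n\nu(s,t)\rceil$. By total unimodularity, they form a polytope with integer vertices. Some vertex has distortion no larger than that of $n\nu$. It has $k(x)k(y)$ cells, and Stirling's formula shows that its probability is at least the left-hand side of \eqref{perm}.

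Since $T_{\mu'}\ge\Phi_{\mu'}$, \eqref{perm} gives $Q_n(B(x,d))\le(n+1)^{k(x)}Z_n(\Phi_{\mu'})$. For the other direction, restrict the expectation to graphs with $k(y)\le n^{o(1)}$ and $\operatorname{dist}(U(y),\cO)<\delta$. By Lemma~\ref{switch}(b) and \eqref{near}, these graphs carry at least half of $Z_n(\Phi_{\mu'})$. So \eqref{exact} and \eqref{perm} give
\[
Q_n(B(x,d))\ge e^{-k(x)n^{o(1)}}Z_n(\Phi_{\mu'}).
\]
The stability constant of $\Phi_{\mu'}$ is bounded when $\la w,\mu'\ra\le L$. Theorem~\ref{laplace} and \eqref{near} now prove (i).

\emph{Step 4: the expansion in (ii).} For $P\in\cO$, \eqref{near} and \eqref{subgrad} give
\[
R(\mu',d)\le J(P)+\Phi_{\mu'}(P)\le R(\mu,d)+\la g(\mu',P),\mu'-\mu\ra.
\]
If $P'$ minimizes $J+\Phi_{\mu'}$, they also give
\[
R(\mu',d)\ge J(P')+\Phi_\mu(P')+\la g(\mu,P'),\mu'-\mu\ra\ge R(\mu,d)+\la g(\mu,P'),\mu'-\mu\ra.
\]
Let $\mu'\to\mu$. By \eqref{cont} and compactness, $g(\mu',P)\to g_P$ uniformly over $P\in\cO$. Since $P'$ approaches $\cO$, the distance from $g(\mu,P')$ to $\cD$ tends to zero. The expansion follows.

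\emph{Step 5: proof of (iii) and (iv).} Apply Lemma~\ref{switch} to $X_n$ with $\Phi=0$. Part (a) shows that $\la w,U(X_n)\ra$ has bounded mean. Part (b) gives $k(X_n)\le n^{o(1)}$ with probability tending to one. By Lemma~\ref{clt}, $\|U(X_n)-\mu\|=O_{\mathbb P}(n^{-1/2})$. Letting $L$ grow slowly enough in (i) gives the first claim of (iii). By (ii),
\[
-\log Q_n(B(X_n,d))=nR(\mu,d)+n\min_{g\in\cD}\la g,U(X_n)-\mu\ra+o_{\mathbb P}(\sqrt n).
\]
The map $z\mapsto\min_{g\in\cD}\la g,z\ra$ is Lipschitz on $\ell^1$, so Lemma~\ref{clt} gives \eqref{limit}.

If $r=1$, Theorem~\ref{first}(iii) shows that $I_\mu$ is strictly convex on its convex domain. So the minimizer is unique and $R(\mu,\cdot)$ is convex. Convexity implies \eqref{reg} at every $d>d_{\min}$. The variance comes from Lemma~\ref{clt}.\qed

\subsection{Proof of Proposition~\ref{example}}
Altering one edge changes a sign only at an end of degree at most $\gamma+1$. Hence $w$ is bounded. Both signs occur in $\supp\mu$ and in $\cT$, so $\rho$ is not separable there. By symmetry, $\la\psi,\mu\ra=0$.

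\emph{An upper bound on $R$.} Define $P_+$ as follows. The root colour is uniform. A product root has degree $\gamma-1$ or $\gamma+1$ with equal probability, and its children have degree $\gamma$. A substrate root has degree $\gamma$, and its children independently have degree $\gamma\pm1$ with probability $(\gamma\pm1)/(2\gamma)$. The four types that occur have masses $(\gamma\pm1)/4$, equal on opposite types, so $P_+\in\cA$. Under $P_+$ we have $\psi=1$ and $\chi=0$. Substitution in \eqref{J0} gives
\[
J_0(P_+)=\log\gamma!+\gamma-\gamma\log\gamma+O(1)=O(\log\gamma).
\]
Let $P_-$ be $P_+$ with the colours exchanged. For $0\le d\le\frac12$, couple $\mu$ with $(\frac12+d)P_++(\frac12-d)P_-$ through the signs alone, so that the signs disagree with probability $d$. The mutual information is at most $\log2$. By \eqref{mix},
\begin{equation}\label{exup}
R(\mu,d)\le\tfrac\gamma2\phi(\tfrac12-d)+O(\log\gamma),\qquad0\le d\le\tfrac12.
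\end{equation}
In particular, $d_{\min}=0$.

\emph{A lower bound on $J$.} Suppose that $\la\chi,P\ra\le1/20$ and $P(\psi=-1)=\theta$. If $U(y)$ is close to $P$, then a set $W$ of at most about $n/20$ vertices contains both ends of every edge with unequal signs. Let $\theta_1,\theta_2$ be the proportions of negative signs among substrates and among products. Up to arbitrarily small errors, $\theta_1+\theta_2=2\theta$. The proportion of substrate--product pairs with unequal signs is then
\[
\theta_1+\theta_2-2\theta_1\theta_2\ge2\theta(1-\theta),
\]
and the proportion inside $W$ is at most $1/400$. There are $\gamma n/2+O(1)$ edges, and at most $4^n$ choices of the signs and of $W$. A union bound and the LDP lower bound give
\begin{equation}\label{exlow}
J(P)\ge-\tfrac\gamma2\log\big(1-2\theta(1-\theta)+\tfrac1{400}\big)-\log4.
\end{equation}

\emph{Non-convexity.} Distortion at most $d\le\frac12$ forces $\la\chi,\nu_2\ra\le1/20$ and $|\theta-\frac12|\le d$. So \eqref{exlow} gives $R(\mu,\frac14)\ge0.23\gamma-\log4$. By \eqref{exup},
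\[
\tfrac12\big(R(\mu,0)+R(\mu,\tfrac12)\big)\le0.18\gamma+O(\log\gamma).
\]
For large $\gamma$, $R(\mu,\cdot)$ is therefore not convex. Since $R(\mu,d)=\inf_{z\le d}I_\rho(z)$, neither is $I_\rho$.

\emph{The limit law.} Let $d\in(\frac14,\frac12)$ be regular, and let $\nu$ be a minimizer. By \eqref{exup}, its rate is at most $0.29\gamma+O(\log\gamma)$. If $\la\psi,\nu_2\ra=0$, then \eqref{exlow} would make the rate at least $0.34\gamma-\log4$. So $\la\psi,\nu_2\ra\ne0$ for large $\gamma$. Its multiplier $\lambda$ is positive, because a product coupling has distortion at least $\frac12$.

The potential $g(s)$ depends on $s$ only through $\psi(s)$ and is centred. So $g=c\psi$ for some real $c$. If $c=0$, then under $\nu$, given $t$, the two signs agree with probability $1/(1+e^{-\lambda})$. This would give
\[
0=\la\psi,\mu\ra=\tanh(\lambda/2)\la\psi,\nu_2\ra\ne0.
\]
Thus $c\ne0$. Exchanging the colours in both graphs preserves $I_\mu$ and $\rho$, and replaces $c$ by $-c$. Hence $\zeta=-c_*|\la\psi,\G\ra|$, where $c_*=\max\{c:c\psi\in\cD\}>0$.

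Finally, $\psi$ has depth one, and given the colour it is uncorrelated with the degree. Lemma~\ref{clt} gives $\Var\la\psi,\G\ra=4q(1-q)>0$, where $q=e^{-\gamma}\gamma^\gamma/\gamma!$.\qed

\end{document}
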